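# Corrected Fourier–Hermite Dynamic Programming and Its Local Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study Fourier–Hermite dynamic programming (FHDP) with fixed covariances and exact Gaussian expectations. Hassan and Särkkä stated that it converges quadratically for $C^3$ dynamics. We show that under their assumptions it can converge only linearly, and we give a corrected method that computes the same fixed points at a cost linear in the horizon. Near a regular fixed point, the new method has order $\beta$ for $C^\beta$ dynamics, for every $\beta>1$, and is thus cubic for $C^3$ dynamics. Apart from an exponential growth bound on the data, the costs need only be measurable. For difference-of-convex dynamics, local quadratic convergence holds at every fixed point with positive definite control Hessians, for almost every initial state, constant drift, and linear control cost. Finally, the order $\beta$ is optimal among deterministic methods that use one bounded batch of function values, derivatives, and Fourier–Hermite coefficients per iteration.

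## I. Introduction

Nonlinear trajectory optimization problems are often solved by alternating a backward pass, which approximates the value function, with a forward simulation. The prototype is differential dynamic programming (DDP) [2], whose local quadratic convergence is classical [3], [4]. More recent analyses treat constraints [5], regularized linear-quadratic variants [6], the exact linear rate of Gauss–Newton variants [7], and filter line searches [8]. All of them concern Taylor models of smooth data.

Gaussian averaging gives less local models and needs no derivatives. Le Lidec et al. [9] average the dynamics, whereas the Fourier–Hermite dynamic programming (FHDP) of Hassan and Särkkä [1] averages the action-value function. The closest earlier result to ours is [1, Thm. 1], which asserts quadratic convergence of FHDP at fixed covariances for $C^3$ dynamics. In [1, Rem. 2] it is suggested that the smoothness of the dynamics is unnecessary.

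The contribution of this paper is to determine which order is attainable. Under the growth assumption of Sec. II-A, and with exact expectations, we prove the following.

1. FHDP is locally quadratic for affine dynamics (Lemma 2), but [1, Thm. 1] is false in general. A scalar convex problem gives exactly linear convergence for all positive variances (Sec. V).
2. A corrected method has local order $\beta$ at regular FHDP fixed points when the dynamics are $C^\beta$, $\beta>1$ (Theorem 1). For quadratic convergence, a first-order expansion with quadratic remainder at the points of the limit trajectory suffices.
3. For locally Lipschitz dynamics, regularity is automatic for almost every choice of certain additive parameters. Local convergence is then superlinear, and it is quadratic for difference-of-convex dynamics (Theorem 2).
4. No deterministic method using one bounded batch of queries per iteration has order above $\beta$ for all $C^\beta$ dynamics (Theorem 3). Smoothness of the dynamics therefore cannot simply be dropped.

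Several ingredients are classical. The correction treats intermediate quantities as unknowns, as in lifted Newton methods [10], and it uses chord steps and a Steffensen-type difference step [11]. Theorem 2 is a Sard-type argument in the spirit of [12]. Adversary arguments for root finding appear in [13] for derivative information and in [14] for linear information. Our adversary must also handle information that is quadratic in the unknown function.

Sec. II reviews FHDP, and Sec. III presents the correction. Sec. IV contains the complexity, convergence, and optimality results. Sec. V gives two exact examples, and Sec. VI concludes.

## II. Fourier–Hermite Dynamic Programming

In this section, we fix the notation and restate the algorithm of [1].

### A. Problem formulation

Given $x_1$, consider the cost and dynamics
$$
J(u)=\ell_T(x_T)+\sum_{k=1}^{T-1}\ell_k(x_k,u_k),\qquad x_{k+1}=f_k(x_k,u_k), \tag{1}
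$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^s$. We write $m=n+s$, $z_k=(x_k,u_k)$, and $z_T=x_T$.

Throughout, $\ell_k$ and $f_k$ are Borel functions bounded in norm by $C\exp(C\|z\|)$, and the covariances $\Sigma_k=\Lambda_k\Lambda_k^\top\succ0$ are fixed. Constants $C$ may change from line to line. They may depend on the problem and the covariances, but not on the iterate. For noninteger $\beta$, $C^\beta$ denotes the Hölder class.

For a function $\psi$ at step $k$, let $\bar\psi(z)=\mathbb E[\psi(z+\Lambda_k\xi)]$ with $\xi\sim\mathcal N(0,I)$. Let $\mathrm{He}_{\mathcal I}$ be the Hermite polynomial with multi-index $\mathcal I$. The following fact is standard (cf. [1, Lem. 2]).

**Lemma 1 (Hermite coefficients).** *If $\psi$ is Borel and grows at most exponentially, then $\bar\psi\in C^\infty$ and*
$$
\partial_y^{\mathcal I}\,\bar\psi(z+\Lambda_k y)\big|_{y=0}=\mathbb E[\psi(z+\Lambda_k\xi)\,\mathrm{He}_{\mathcal I}(\xi)]. \tag{2}
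$$

*Proof.* A change of variables gives
$$\bar\psi(z+\Lambda_ky)=\mathbb E[\psi(z+\Lambda_k\xi)\exp(y^\top\xi-\|y\|^2/2)].$$
The growth bound allows differentiation under the expectation, and the exponential is the generating function of the Hermite polynomials. ∎

In particular, the second-order Fourier–Hermite approximation of $\psi$ and the second-order Taylor polynomial of $\bar\psi$ differ by a constant.

### B. Backward and forward passes

Additive constants do not affect the controls, so we write value models as $V_\theta(x)=a^\top x+\frac12x^\top Sx$, with $\theta=(a,S)$ and $S$ symmetric. The average of $\ell_k+V_\theta\circ f_k$ is
$$
\bar Q_k(z;\theta)=\bar\ell_k(z)+a^\top\bar f_k(z)+\tfrac12\operatorname{tr}\big\{S\,\overline{f_kf_k^\top}(z)\big\}. \tag{3}
$$
Let $g_k(z,\theta)$ and $H_k(z,\theta)$ be its gradient and Hessian in $z$. We omit $k$ from their blocks when it is clear.

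Let $\hat z$ be the trajectory generated by a control sequence $\hat u$. The backward pass starts from $\hat\theta_T=B_T(\hat x_T)$, given by
$$
S_T=\nabla^2\bar\ell_T(\hat x_T),\qquad a_T=\nabla\bar\ell_T(\hat x_T)-S_T\hat x_T. \tag{4}
$$
It then minimizes the second-order Taylor polynomial of $\bar Q_k(\cdot\,;\hat\theta_{k+1})$ at $\hat z_k$ over the control. This gives $\hat\theta_k=B_k(\hat z_k,\hat\theta_{k+1})$, where
$$
K_k=H_{uu}^{-1}H_{ux},\quad S_k=H_{xx}-H_{xu}K_k,\quad a_k=g_x-K_k^\top g_u-S_k\hat x_k. \tag{5}
$$
The forward pass is
$$
x_1^+=x_1,\quad u_k^+=\hat u_k-H_{uu}^{-1}g_u-K_k(x_k^+-\hat x_k),\quad x_{k+1}^+=f_k(z_k^+). \tag{6}
$$

We write $u^+=\Phi(\hat u)$ and define the residual $R(\hat u)=\big(g_{k,u}(\hat z_k,\hat\theta_{k+1})\big)_{k<T}$. Forward induction in (6) shows that $\Phi(\hat u)=\hat u$ exactly when $R(\hat u)=0$.

**Definition 1.** A *fixed point* is a control sequence $u^*$ whose backward pass has $H_{uu}\succ0$ at every step and which satisfies $R(u^*)=0$. It is *regular* if each $f_k$ is differentiable at the point $z_k^*$ and $1$ is not an eigenvalue of $\Phi'(u^*)$.

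For differentiable dynamics, regularity holds whenever FHDP contracts the distance to $u^*$ by a factor less than one near $u^*$. It is therefore weaker than local quadratic convergence of FHDP.

### C. The earlier convergence statement

Theorem 1 of [1] concerns a transformed problem with terminal cost $\bar\ell_T$ and stage costs $\bar Q_k-V_{k+1}\circ f_k$. It assumes $C^3$ dynamics, positive definite control Hessians of $\bar Q_k$, and a unique solution in a convex set containing the iterates. It concludes quadratic convergence by identifying FHDP with DDP for that problem.

The identification requires $V_{k+1}$ to be the current quadratic model. The transformed problem then changes at each iteration, and the DDP theorem does not apply to the resulting sequence. Sec. V shows that the conclusion itself fails.

## III. Corrected Fourier–Hermite Dynamic Programming

In this section, we construct a method that accounts for the dependence of the value models on the nominal trajectory.

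### A. Fixed-point equations

Collect the unknowns in $w=(u_k,x_{k+1},\theta_{k+1})_{k=1}^{T-1}$. A fixed point solves the square system $F(w)=0$ with blocks
$$
F_k(w)=\begin{bmatrix}g_{k,u}(z_k,\theta_{k+1})\\ x_{k+1}-f_k(z_k)\\ \theta_{k+1}-B_{k+1}(z_{k+1},\theta_{k+2})\end{bmatrix}, \tag{7}
$$
where $B_T$ has no second argument. Let $\hat w=W(\hat u)$ be the vector produced by simulation and the backward pass, and put $w^*=W(u^*)$.

With $\psi_k=(\ell_k,f_k,f_kf_k^\top)$, the problem data enter (7) only through
$$
Y_k=(f_k,\nabla\bar\psi_k,\nabla^2\bar\psi_k)\quad(k<T),\qquad Y_T=(\nabla\bar\ell_T,\nabla^2\bar\ell_T). \tag{8}
$$
Thus $F(w)=G(w,Y(w))$ with $Y(w)=(Y_k(z_k))_k$. The map $G$ is an explicit rational function, smooth wherever the matrices $H_{uu}$ are invertible.

### B. Polynomial models

Fix an integer $q\ge1$. We replace $Y_k$ by a polynomial $\hat Y_k$ of degree at most $q$.

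For the averaged entries, we use the Taylor polynomial at $\hat z_k$. By (2), it is determined by the Fourier–Hermite coefficients of degree at most $q+2$.

For the entry $f_k$, we use the interpolating polynomial on the unisolvent lattice
$$\{\hat z_k+h\,\mathcal I:\ \mathcal I\in\mathbb N_0^m,\ |\mathcal I|\le q\},\qquad h=\|R(\hat u)\|.$$
No derivatives of the data are then needed. In the *Taylor version* of the method, we instead use the Taylor polynomial of $f_k$ at $\hat z_k$.

**Algorithm 1 (Corrected FHDP of degree $q$).**

*Input:* $x_1$, $\hat u$, and the covariances. *Output:* updated controls $u^+$.

1. **Backward pass.** Compute $\hat w$, the gains $K_k$, and $h$ from (4) and (5). Stop if $h=0$.
2. **Model.** Form $\hat F(w)=G(w,\hat Y(w))$ and factorize $A=\hat F'(\hat w)$.
3. **Correction.** Starting from $w^0=\hat w$, compute
$$w^{j+1}=w^j-A^{-1}\hat F(w^j),\qquad j=0,\dots,q-1. \tag{9}$$
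4. **Forward pass.** With $x_1^+=x_1^q=x_1$, set $u_k^+=u_k^q-K_k(x_k^+-x_k^q)$ and $x_{k+1}^+=f_k(z_k^+)$.

The algorithm is then repeated from $u^+$. Step 3 requires no new evaluations of the data.

## IV. Theoretical Results

In this section, we bound the cost of Algorithm 1, establish its local order, and prove a matching lower bound.

### A. Computational complexity

For fixed $q$, each time step uses $O(m^{q+2})$ Hermite coefficients of each of $O(m^2)$ scalar functions, and $O(m^q)$ values of $f_k$. Converting the coefficients to the variable $z$ takes $O(m^{q+5})$ operations. The matrix $A$ is block tridiagonal with blocks of size $O(m^2)$, so banded elimination with partial pivoting takes $O(Tm^6)$ operations.

Given the expectations, an iteration therefore costs $O(Tm^{q+5})$ operations. This is linear in $T$, like FHDP, but has a higher power of $m$.

### B. Convergence analysis

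Let $u^*$ be a fixed point and $e=\|\hat u-u^*\|$. We first isolate the term that slows down FHDP.

**Lemma 2 (Error of FHDP).** *Suppose that $\|f_k(z)-f_k(z_k^*)\|\le C\|z-z_k^*\|$ near $z_k^*$. Put*
$$\Delta_k=f_k(z_k^*+\Lambda_k\xi)-x_{k+1}^*,\qquad \chi=\max_k\|\mathbb E[\xi\otimes\Delta_k\otimes\Delta_k]\|.$$
*Then, for small $e$,*
$$\|\Phi(\hat u)-u^*\|\le C(\chi e+e^2). \tag{10}$$
*For affine dynamics, $\chi=0$ and FHDP is locally quadratic.*

*Proof.* The assumption and the smoothness of $B_k$ give $\hat w-w^*=O(e)$. Let $p_k$ and $p_k^*$ be the gradients of $V_{\hat\theta_k}$ and $V_{\theta_k^*}$ at $x_k^*$. Taylor's theorem gives $p_T-p_T^*=O(e^2)$.

Let $\gamma$ be the gradient at $z_k^*$ of the quadratic model at step $k$. Then $\gamma=g_k(z_k^*,\hat\theta_{k+1})+O(e^2)$. Expanding $V_{\hat\theta_{k+1}}-V_{\theta^*_{k+1}}$ about $x_{k+1}^*$ and applying (2) yields
$$\gamma=(p_k^*,0)+O\big(\|p_{k+1}-p_{k+1}^*\|+\chi\|S_{k+1}-S_{k+1}^*\|+e^2\big).$$
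Since $p_k=\gamma_x-K_k^\top\gamma_u$, backward induction shows that $p_k-p_k^*$ and $\gamma_u$ are $O(\chi e+e^2)$. Moreover, (6) can be written as
$$u_k^+-u_k^*=-H_{uu}^{-1}\gamma_u-K_k(x_k^+-x_k^*),$$
so forward induction gives (10). For affine dynamics, $\xi\otimes\Delta_k\otimes\Delta_k$ is odd in $\xi$ and has mean zero. ∎

**Lemma 3 (Regularity).** *Suppose that each $f_k$ is differentiable at $z_k^*$. Then $W$, $R$, and $\Phi$ are differentiable at $u^*$, and $F$ is differentiable at $w^*$. If one of the matrices $F'(w^*)$, $R'(u^*)$, and $\Phi'(u^*)-I$ is invertible, then all three are.*

*Proof.* Differentiability follows from the chain rule. Given $\delta u$, the linearizations of the second and third rows of (7) determine $\delta x$ forward and then $\delta\theta$ backward. Their unique solution is $\delta w=W'(u^*)\delta u$. On this vector, the linearized first rows equal $R'(u^*)\delta u$. Hence $F'(w^*)$ is injective exactly when $R'(u^*)$ is.

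Next, let $\Delta u=(\Phi'(u^*)-I)\delta u$. Linearizing (6) gives $\Delta x_1=0$ and
$$\Delta u_k=-H_{uu}^{-1}[R'(u^*)\delta u]_k-K_k\Delta x_k,\qquad \Delta x_{k+1}=f_k'(z_k^*)(\Delta x_k,\Delta u_k).$$
By induction, $\Delta u=0$ exactly when $R'(u^*)\delta u=0$. ∎

Our smoothness condition is imposed only at the points $z_k^*$. We assume that there are polynomials $P_k^*$ of degree at most $q$ and a nondecreasing function $\omega$, with $\omega(t)=o(t^q)$ as $t\to0$, such that
$$\|f_k(z)-P_k^*(z)\|\le\omega(\|z-z_k^*\|)\quad\text{near }z_k^*. \tag{11}$$
This allows $f_k$ to have discontinuities in every neighborhood of $z_k^*$. Let $Y_k^*$ consist of $P_k^*$ (for $k<T$) and the degree-$q$ Taylor polynomials at $z_k^*$ of the averaged entries of $Y_k$.

**Lemma 4 (Model accuracy).** *Let $u^*$ be regular and let (11) hold. There is $C_1$ such that, for small $e>0$ and $\delta=e^{q+1}+\omega(C_1e)$,*
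$$\|D^j(\hat Y_k-Y_k^*)(\hat z_k)\|\le C\delta e^{-j},\qquad 0\le j\le q. \tag{12}$$
*The same holds for the Taylor version if $f_k$ is $C^\beta$ near $z_k^*$, $q=\lceil\beta\rceil-1$, and $\omega(t)=Ct^\beta$.*

*Proof.* By Lemma 3, $\hat w-w^*=O(e)$ and $e/C\le h\le Ce$. For an averaged entry, the left side of (12) equals $\|D^j(Y_k-Y_k^*)(\hat z_k)\|$, which is $O(e^{q+1-j})$ by Taylor's theorem. In the Taylor version, the same argument gives $O(e^{\beta-j})$ for the entry $f_k$.

Now let $\hat f_k$ be the interpolant. Its nodes lie within a distance $C_1e$ of $z_k^*$. By (11), the polynomial $y\mapsto(\hat f_k-P_k^*)(\hat z_k+hy)$ is bounded by $\omega(C_1e)$ on a fixed unisolvent set. Its coefficients are therefore $O(\delta)$. Rescaling and using $h\ge e/C$ gives (12). ∎

**Theorem 1 (Order of corrected FHDP).** *Let $u^*$ be a regular fixed point at which (11) holds. For all sufficiently small $e>0$, Algorithm 1 is well defined and*
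$$\|u^+-u^*\|\le C\big(e^{q+1}+\omega(Ce)\big). \tag{13}$$
*Hence the iterates $u^{(i)}$ converge superlinearly to $u^*$ from every sufficiently close starting point. If $\omega(t)=O(t^\beta)$ with $q<\beta\le q+1$, then*
$$\|u^{(i+1)}-u^*\|\le C\|u^{(i)}-u^*\|^\beta. \tag{14}$$
*In particular, if $\beta>1$ and each $f_k$ is $C^\beta$ near $z_k^*$, then (14) holds for both versions of the algorithm with $q=\lceil\beta\rceil-1$.*

*Proof.* Put $F^*(w)=G(w,Y^*(w))$. We have $Y^*(w^*)=Y(w^*)$ and $Y(w)-Y^*(w)=o(\|w-w^*\|)$. Thus $F^*(w^*)=0$, and $(F^*)'(w^*)=F'(w^*)$ is invertible by Lemma 3.

Since $\delta=o(e^q)$, (12) shows that the coefficients of $\hat Y$ tend to those of $Y^*$ as $e\to0$. On a small fixed ball about $w^*$, the map $\hat F$ is therefore smooth and tends to $F^*$ in $C^2$. It follows that $A$ is invertible for small $e$, and that $A^{-1}$ and $\hat F''$ are uniformly bounded. Expanding $\hat Y-Y^*$ about $\hat w$ and using (12) also gives $\hat Y(w^*)-Y(w^*)=O(\delta)$. Hence $\hat F(w^*)=O(\delta)$.

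By (9),
$$w^{j+1}-w^*=A^{-1}\big[A(w^j-w^*)-\hat F(w^j)+\hat F(w^*)\big]-A^{-1}\hat F(w^*).$$
As long as $w^j$ is in the ball, this implies
$$\|w^{j+1}-w^*\|\le C\big(e+\|w^j-w^*\|\big)\|w^j-w^*\|+C\delta.$$
Induction from $w^0-w^*=O(e)$ gives $w^j-w^*=O(e^{j+1}+\delta)$ for $j\le q$. All the $w^j$ thus stay in the ball, and $w^q-w^*=O(\delta)$.

In Step 4, the gains are bounded and $f_k$ is differentiable at $z_k^*$. Forward induction gives $z_k^+-z_k^*=O(\delta)$, which proves (13). The remaining claims follow from (13) and, for $C^\beta$ dynamics, from Taylor's theorem. ∎

**Remark 1 (Small covariances).** Suppose that the data are $C^3$ near a fixed point of DDP with positive definite control Hessians, and let $\Sigma_k=\sigma^2I$. As $\sigma\to0$, the functions (8) converge locally in $C^1$ to their unaveraged counterparts, the Gaussian tails being controlled by the growth bound. The proofs of Lemmas 2 and 3 apply at $\sigma=0$, where they give $\Phi'(u^*)=0$ and an invertible $F'(w^*)$. Nonsingular zeros persist under $C^1$-small perturbations. For small $\sigma$, FHDP therefore has a regular fixed point, and it tends to that of DDP.

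**Remark 2 (Sigma points).** Suppose that the expectations defining FHDP are replaced by a fixed sigma-point rule. Assume that $\ell_k$ and $f_k$ also have expansions (11) at all sigma points of $z_k^*$, and form every entry of $\hat Y_k$ by interpolation. Each entry of $Y_k$ then has a polynomial expansion with remainder $O(\omega(t)+t^{q+1})$, so the interpolation argument of Lemma 4 applies to it. Theorem 1 thus holds at regular fixed points of the sigma-point method too.

**Remark 3 (Averaged simulation).** Suppose that trajectories are simulated with $\bar f_k$, similarly to [9], so that $\bar f_k$ becomes the first entry of $Y_k$. Then $Y$ is smooth, and the same proof gives order $q+1$ at regular fixed points for merely Borel dynamics. These fixed points generally differ from those of FHDP.

### C. Nonsmooth dynamics

We next remove both the regularity assumption and (11) for almost all problems in a natural family. For a parameter $\pi=(x_1,b_{1:T-1},c_{1:T-1})$, consider (1) with dynamics $f_k+b_k$ and stage costs $\ell_k+c_k^\top u_k$.

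We use three results from [15].

- A locally Lipschitz map is differentiable almost everywhere (Rademacher).
- A convex function has a second-order Taylor expansion at almost every point (Alexandrov).
- A locally Lipschitz map between Euclidean spaces of equal dimension sends null sets, and also the set where its derivative is singular, to null sets (area formula).

**Theorem 2 (Almost every problem).** *Let the $f_k$ be locally Lipschitz. For Lebesgue almost every $\pi$, every fixed point is regular, and Algorithm 1 converges locally to it*

1. *superlinearly, with $q=1$;*
2. *quadratically, with $q=1$, if each component of each $f_k$ is locally a difference of convex functions;*
3. *with order $\beta$, with $q=\lceil\beta\rceil-1$, if the $f_k$ are $C^\beta$ and $\beta>1$.*

*Proof.* Take an arbitrary sequence $z=(z_1,\dots,z_T)$. We construct the unique parameter for which it solves (7). The initial state is read from $z_1$, and $b_k=x_{k+1}-f_k(z_k)$. We then start from $\theta_T=B_T(x_T)$ and proceed backward. The linear cost adds $c_k$ to $g_{k,u}$ and leaves $H_k$ unchanged, so exactly one $c_k$ gives $g_{k,u}=0$. After that, (5) determines $\theta_k$.

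Let $\Omega$ be the open set of sequences for which this recursion has $H_{uu}\succ0$ at all steps. Write its result as $\pi=\Psi(z)$ and $\theta=\Theta(z)$. Both maps are smooth functions of $z$ and the values $f_k(z_k)$, so they are locally Lipschitz. Both $z$ and $\pi$ have dimension $n+m(T-1)$. Every fixed point for the parameter $\pi$ has its trajectory in $\Psi^{-1}(\pi)$.

Let $Z\subset\Omega$ be the set where some $f_k$ is not differentiable at $z_k$. In case 2, also include the sequences where some $f_k$ has no second-order expansion at $z_k$. Then $Z$ is null. Let $Z'$ be the subset of $\Omega\setminus Z$ where $\Psi'$ is singular. By the area formula, $\Psi(Z\cup Z')$ is null.

Take $\pi$ outside this set and a fixed point with trajectory $z^*$. Suppose that $F'(w^*)(\delta z,\delta\theta)=0$, where $\delta x_1=0$. Linearize (7) with $\pi$ also allowed to vary. For given $\delta z$, the recursion above shows that these linear equations have the unique solution
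$$(\delta\theta,\delta\pi)=(\Theta'(z^*)\delta z,\Psi'(z^*)\delta z).$$
Our vector solves them with $\delta\pi=0$. Since $\Psi'(z^*)$ is invertible, $\delta z=0$ and then $\delta\theta=0$. The fixed point is thus regular by Lemma 3.

In the three cases, (11) holds with $\omega(t)=o(t)$, $O(t^2)$, and $O(t^\beta)$, respectively. Theorem 1 completes the proof. ∎

Case 2 includes dynamics composed of finitely many $C^2$ maps, maxima, minima, and absolute values [16].

### D. Optimality of the order

Fix $\beta\ge1$ and $\sigma>0$. Let $X$ be the Banach space of $C^\beta$ functions on $\mathbb R$ supported in $[-\frac12,\frac12]$, with norm $\|\cdot\|_\beta$. For $\varphi\in X$, consider the problem with $T=2$, $n=2$, $s=1$, $x_1=0$, covariances $\sigma^2I$, and
$$
\ell_1=\tfrac12(\|x\|^2+u^2),\qquad f_1=\big(\varphi(u),(1+u)^2\big),\qquad \ell_2(y)=\tfrac12y_1y_2^2. \tag{15}
$$

A method knows everything except $\varphi$. A *query* returns $\lambda(\varphi)+\mu(\varphi^2)$ for chosen continuous linear functionals $\lambda,\mu$ on $X$. This covers values of $\varphi$ and of its derivatives up to order $\lfloor\beta\rfloor$. It also covers every Fourier–Hermite coefficient of $\ell_1+V\circ f_1$, for any quadratic $V$ and any center, covariance, and degree.

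In *round* $i\ge1$, a deterministic method selects $N$ queries using all earlier answers. It receives their values and outputs $u^{(i)}$. On (15), each iteration of FHDP or of the Taylor version of Algorithm 1 is one round.

**Lemma 5 (Test problems).** *The residual of (15) is $R_\varphi(u)=u+L\varphi(u)$ with $L$ linear. There are $\eta_0,C_0>0$ and $D_0\in(0,\frac12]$ with the following properties.*

1. *If $\|\varphi\|_\beta\le\eta_0$, then $H_{uu}\ge\frac12$ and $\frac12\le R_\varphi'\le2$ on $\mathbb R$. There is a unique fixed point $r(\varphi)$, and it is regular.*
2. *On this ball, $|r(\varphi)-r(\tilde\varphi)|\le C_0\|\varphi-\tilde\varphi\|_\infty$.*
3. *If $v\in X$ is supported in an interval of length at most $D_0$ and $|v(u)|=\|v\|_\infty$, then $|Lv(u)|\ge2\sigma^2\|v\|_\infty$.*

*Proof.* The quadratic Taylor polynomial of $\bar\ell_2(y)=\frac12y_1(y_2^2+\sigma^2)$ at $\hat y$ is
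$$\tfrac12y_1(\sigma^2+2\hat y_2y_2-\hat y_2^2)+\tfrac12\hat y_1(y_2-\hat y_2)^2.$$
By (2) and $\mathbb E[\xi(2(1+u)\sigma\xi+\sigma^2\xi^2)^2]=12\sigma^3(1+u)$, we obtain
$$L\varphi(u)=6\sigma^2(1+u)\varphi(u)+\int_{-1/2}^{1/2}\kappa(u,t)\varphi(t)\,dt.$$
Here $\kappa$ is a polynomial times $\exp(-(t-u)^2/(2\sigma^2))$, so $\kappa$ and $\partial_u\kappa$ are bounded on $\mathbb R\times[-\frac12,\frac12]$. Thus $L$ is bounded in both the supremum norm and the $C^1$ norm. In the same way, $H_{uu}=1+O(\|\varphi\|_\infty)$ uniformly in $u$. With Lemma 3, this proves the first claim.

The second follows from $|r(\varphi)-r(\tilde\varphi)|\le2\|L(\varphi-\tilde\varphi)\|_\infty$. For the third, note that $6\sigma^2(1+u)\ge3\sigma^2$ on $[-\frac12,\frac12]$, and choose $D_0\sup|\kappa|\le\sigma^2$. ∎

The next fact is familiar from proofs of Dvoretzky's theorem [17, Ch. 14].

**Lemma 6 (Spherical sections).** *A quadratic form on a $d$-dimensional Euclidean space is constant on the unit sphere of some subspace of dimension $\lfloor d/2\rfloor$.*

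*Proof.* Order an orthonormal eigenbasis $v_1,\dots,v_d$ by eigenvalue, and fix a median eigenvalue. For each $l\le d/2$, the plane spanned by $v_l$ and $v_{d+1-l}$ contains a unit vector at which the form takes that value. These vectors are mutually orthogonal both for the inner product and for the form. Their span has the required property. ∎

**Theorem 3 (Lower bound).** *Fix $\beta\ge1$, $\sigma>0$, $0<\eta\le\eta_0$, and $N$. For every deterministic method with $N$ queries per round, there is $\varphi\in X$ with $\|\varphi\|_\beta\le\eta$ such that, for all $i\ge1$,*
$$
|u^{(i)}-r(\varphi)|\ge\begin{cases}\exp(-C\beta^i),&\beta>1,\\ \exp(-Ci^3),&\beta=1.\end{cases} \tag{16}
$$
*The constant $C$ depends only on $\beta,\sigma,\eta$, and $N$.*

*Proof.* We build $\varphi=\sum_{j\ge0}\varphi_j$ from bumps on successively finer scales, fixing one scale per round.

*Step 1: scales.* Let $U_0=0$, $M_j=2^{Nj}(U_j+4)$, and $U_{j+1}=U_j+M_j$. Since $U_{j+1}+4=(2^{Nj}+1)(U_j+4)$, we have $\log M_j\le C(j+1)^2$. For a small $\varepsilon\le\sigma^{-2}$, define recursively
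$$d_j=D_j/M_j,\qquad \alpha_j=\varepsilon2^{-j}d_j^\beta,\qquad \rho_j=\sigma^2\alpha_jM_j^{-1/2}.$$
Here $D_0$ is from Lemma 5, and $D_{j+1}$ is the number of the form $2^{-l}D_j$, $l\in\mathbb N$, in $(\rho_j/8,\rho_j/4]$. Note that $\rho_j\le d_j$, so the $d_j$ decrease.

The level-0 *cell* is an interval of length $D_0$. The level-$j$ cells partition it into intervals of length $D_j$, and each is divided into $M_j$ *slots* of length $d_j$. We position the level-0 cell so that $0$ is the center of one of its slots. It then lies in $[-\frac12,\frac12]$.

Fix $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $0\le\zeta\le1=\zeta(0)$. For a level-$j$ cell $\mathcal C$ with slot centers $o_l$, let $X_{\mathcal C}$ be the space of functions
$$v(u)=\alpha_j\sum_{l=1}^{M_j}t_l\,\zeta\big((u-o_l)/d_j\big),$$
equipped with the Euclidean norm of $t$. A unit element satisfies $\alpha_jM_j^{-1/2}\le\|v\|_\infty\le\alpha_j$.

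The function $\varphi_j$ will be a sum of one unit element from each level-$j$ cell. The supports are disjoint, so scaling gives $\|\varphi_j\|_\infty\le\alpha_j$ and $\|\varphi_j\|_\beta\le C_\zeta\varepsilon2^{-j}$. Choose $\varepsilon$ so that also $2C_\zeta\varepsilon\le\eta$ and $4C_0\varepsilon\le1$. Every such series then converges in $X$, its partial sums have norm at most $\eta$, and
$$C_0\sum_{j\ge i}\alpha_j\le d_i/2\qquad(i\ge0). \tag{17}$$
By Lemma 5 and $r(0)=0$, the fixed points of all partial sums lie in the level-0 cell.

*Step 2: invariant.* After round $i\ge0$, the functions $\varphi_0,\dots,\varphi_{i-1}$ will be fixed. Put $r_i=r(\sum_{j<i}\varphi_j)$. Each cell of level $j\ge i$ will carry a subspace $E_{\mathcal C}\subset X_{\mathcal C}$, and the following will hold.

- (a) $\dim E_{\mathcal C}+U_j+2\ge2^{-Ni}M_j$. In particular, $\dim E_{\mathcal C}\ge2$.
- (b) All answers given so far are correct for every completion of the series by unit elements of the spaces $E_{\mathcal C}$.
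- (c) Some level-$i$ cell has a unit element $v\in E_{\mathcal C}$ with $|v(r_i)|=\|v\|_\infty$.

For $i=0$, take $E_{\mathcal C}=X_{\mathcal C}$, let $v$ be the bump centered at $0$, and set $u^{(0)}=0$. Now suppose that the method has output $u^{(i)}$ and submitted the queries of round $i+1$.

*Step 3: hiding the finer scales.* Treat the queries $(\lambda,\mu)$ one at a time. For each cell $\mathcal C$ of level $j>i$, restrict $E_{\mathcal C}$ by requiring
$$\lambda(v)=0,\qquad \mu(v\tilde v)=0\quad\text{for all }\tilde v\in X_{\tilde{\mathcal C}}\text{ and all cells }\tilde{\mathcal C}\supsetneq\mathcal C.$$
These are at most $U_j+1$ linear conditions. By Lemma 6, restrict further so that $\mu(v^2)$ is constant on the unit sphere.

A subspace of dimension $d$ is thereby replaced by one of dimension at least $(d-U_j-2)/2$. Hence $d+U_j+2$ is at worst halved, and after $N$ queries (a) holds for $i+1$.

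Two cells are either nested or have disjoint interiors. When a query is expanded on a partial sum of the series, the linear and cross terms involving a cell of level above $i$ therefore vanish. The square term of such a cell is a constant. Since squaring is continuous on $X$, we can pass to the full series. The values of the new queries thus depend only on $\varphi_0,\dots,\varphi_i$.

*Step 4: moving the fixed point.* Take $v$ from (c). Let $\tilde v$ be a sum of unit elements of $E_{\mathcal C}$ over the other level-$i$ cells. After replacing $\tilde v$ by $-\tilde v$ if necessary, Lemma 5 gives
$$|L(v+\tilde v)(r_i)|\ge|Lv(r_i)|\ge2\rho_i.$$
For $\varphi_i=\pm(v+\tilde v)$, the residual of $\sum_{j\le i}\varphi_j$ at $r_i$ is $\pm L(v+\tilde v)(r_i)$. Since $0<R'\le2$, the two resulting fixed points lie on opposite sides of $r_i$, each at distance at least $\rho_i$.

The admissible functions $\varphi_i$ form a finite product of spheres, which is connected by (a). By continuity of $r$, we can make $r_{i+1}$ equal to any point of $[r_i-\rho_i,r_i+\rho_i]$. In particular, this interval lies in the level-0 cell.

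One of its two outer quarters is at distance at least $\rho_i/2$ from $u^{(i)}$. That quarter has length $\rho_i/2\ge2D_{i+1}$, so it contains a cell $\mathcal C$ of level $i+1$. Pick a unit element of $E_{\mathcal C}$, and choose $\varphi_i$ so that $r_{i+1}$ maximizes the absolute value of this element. Then answer the queries with the values determined in Step 3. This establishes (b) and (c) for $i+1$.

*Step 5: conclusion.* The subspaces only shrink, so by (b) all answers are correct for the final $\varphi$. Lemma 5 and (17) give $|r(\varphi)-r_{i+1}|\le d_{i+1}/2\le\rho_i/8$. Consequently,
$$|u^{(i)}-r(\varphi)|\ge\rho_i/4\ge D_{i+1}.$$
Finally, $D_{j+1}>\rho_j/8$ implies
$$\log(1/D_{j+1})\le\beta\log(1/D_j)+C(j+1)^2.$$
Solving this recursion gives (16). ∎

**Remark 4.** Convergence of order $\gamma>1$ eventually gives errors below $\exp(-c\gamma^i)$ for some $c>0$. Theorems 1 and 3 therefore show that, for $\beta>1$, the best order per round is exactly $\beta$. For $C^1$ dynamics, no order above one can be guaranteed, even if a fixed number of rounds is counted as one iteration. The assumptions of Theorem 3 allow exact Gaussian expectations, so this limitation is not caused by quadrature.

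**Remark 5.** The bound also applies to one-round iteration maps $\Gamma$ that converge only locally. In each round, query at both candidates $\Gamma(u)$ and $u-R_\varphi(u)/2$, and keep the one with the smaller residual. The second candidate multiplies $|R_\varphi|$ by at most $3/4$. The combined method converges globally on (15), retains the local order of $\Gamma$, and is subject to Theorem 3.

## V. Examples

In both examples, $T=2$, $n=s=1$, $x_1=0$, $f_1(x,u)=\exp(u)$, $\Sigma_1=\sigma^2I$, and $\Sigma_2=\tau$. The stage cost is $\ell_1=\frac12(x^2+u^2)-bu$. Put $\nu=\exp(\sigma^2/2)$ and $\hat x=\exp(\hat u)$. Let $p$, $S$, and $S'$ be the first three derivatives of $\bar\ell_2$ at $\hat x$.

Up to terms independent of $u$, (3) is
$$\bar Q_1=\tfrac12u^2-bu+\nu(p-S\hat x)\exp(u)+\tfrac12\nu^4S\exp(2u).$$
Hence $\Phi(\hat u)=\hat u-R/H_{uu}$, where
$$R=\hat u-b+\nu(p-S\hat x)\hat x+\nu^4S\hat x^2,\qquad H_{uu}=1+\nu(p-S\hat x)\hat x+2\nu^4S\hat x^2.$$
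Differentiation gives $R'-H_{uu}=(\nu^4-\nu)S'\hat x^3$. At a fixed point, therefore,
$$\Phi'(u^*)=-(\nu^4-\nu)S'\hat x^3/H_{uu}. \tag{18}$$

### A. Linear convergence for all variances

Take $b=0$, $\ell_2(x)=x^4/12$, and any $\sigma,\tau>0$. Then $p-S\hat x=-\frac23\hat x^3$, $S=\hat x^2+\tau$, and
$$R=\hat u+(\nu^4-\tfrac23\nu)\hat x^4+\tau\nu^4\hat x^2.$$
This function of $\hat u$ increases strictly from $-\infty$ to $\infty$, and its unique zero $u^*$ is negative. By (18), with $\hat x=\exp(u^*)$,
$$\Phi'(u^*)=-\frac{2(\nu^4-\nu)\hat x^4}{1+(2\nu^4-\frac23\nu)\hat x^4+2\tau\nu^4\hat x^2}\in(-1,0).$$
From every sufficiently close starting point other than $u^*$, the FHDP iterates stay negative and converge to $u^*$. Their error ratio tends to $|\Phi'(u^*)|>0$, so convergence is exactly linear.

It remains to check the assumptions of [1, Thm. 1]. The dynamics are smooth, and we take the convex set to be the whole space. It suffices to show that $\bar Q_1$ and the transformed total cost $\bar Q_1+(\bar\ell_2-V_2)\circ f_1$ are strongly convex in $u$. We do so for each of the three natural readings of $V_2$.

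If $V_2$ is $\ell_2$ or $\bar\ell_2$, both functions are, up to constants, $u^2/2$ plus a nonnegative combination of $\exp(2u)$ and $\exp(4u)$.

If $V_2$ is the quadratic model at an iterate, then $\hat x\le1$. With $t=\exp(u)$, the two second derivatives are at least
$$1-\tfrac23A_1\hat x^3t+2A_2\hat x^2t^2\ \ge\ 1-\frac{A_1^2\hat x^4}{18A_2}\ \ge\ \frac{17}{18},$$
where $(A_1,A_2)$ is $(\nu,\nu^4)$ and $(\nu-1,\nu^4-1)$, respectively.

The assumptions hold in all three cases, while the conclusion fails. For bounded $\tau$, the linear rate is of order $\sigma^2$ as $\sigma\to0$, which makes it hard to notice numerically at small covariances.

### B. A repelling fixed point

Take $\ell_2(x)=x^6$, $\tau=\frac13$, $\nu=2$, and $b=1472$. Then $\bar\ell_2=x^6+5x^4+5x^2$ up to a constant, and at $\hat u=0$ we have $(p,S,S')=(36,100,240)$. This gives $R(0)=0$, $H_{uu}=3073$, and
$$\Phi'(0)=-3360/3073<-1.$$
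FHDP is thus repelled from this fixed point, although $J$ is strongly convex.

In both examples the fixed point is regular, so Algorithm 1 converges locally to it with order $q+1$.

## VI. Conclusion and Discussion

We have shown that Gaussian averaging can turn a first-order error in the value Hessian into a first-order error in the control, so that FHDP can converge only linearly. Higher Hermite coefficients remove this effect without changing the covariances or the target. At regular fixed points and for $\beta>1$, the resulting method has order $\beta$ for $C^\beta$ dynamics, which is optimal per round among deterministic methods. For almost every parameter in Theorem 2, it is quadratic even for difference-of-convex dynamics.

The convergence results are local and assume exact arithmetic, and their constants may depend on the horizon and the covariances. As with FHDP, the limit is generally not a minimizer of the original cost. Globalization and a cheaper dependence on the state dimension remain open.
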